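# Exact Aggregations That Need Linearly Many Levels of the Lasserre Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Combining the equations of a binary program with generic weights leaves its feasible set unchanged. We ask at which level the Lasserre hierarchy can use this exactness, and prove two deterministic lower bounds of optimal order in the number $n$ of variables. First, level $cn$ accepts every system of at most $cn$ linear equations whose row space is well spread and whose right-hand side is near the centre of its range. Second, level $cn$ accepts a quadratic equation for every right-hand side in the bulk of its range, provided that the quadratic part has stable rank $\Omega(n)$ and the linear part is not of larger order. The equations are satisfied exactly, and no symmetry or randomness is assumed. As a consequence, for every regular graph, a Gaussian one-row aggregation of the quadratic edge formulation of the stable set problem is almost surely exact, yet with high probability its bound stays above $(1-\varepsilon)n$ for $\Omega(n)$ levels. The same holds with $\Omega(n)$ rows if the stability number is $\Omega(n)$.

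*Keywords.* Constraint aggregation, Lasserre hierarchy, sum-of-squares lower bounds, stable set polytope

## 1 Introduction

Any finite system of equations in binary variables can be replaced by one weighted sum of those equations without creating new solutions. Such exact aggregations are a classical subject in integer programming [3, 4]. They preserve the feasible set, but they can change its convex relaxations considerably.

Zhou, Gupte and Yıldırım [23] studied this issue for the edge equations $z_iz_j=0$ of the stable set problem. They observed that a random aggregation is exact with probability one. They also proved that the Shor relaxations of all one-row aggregations intersect in the theta body. Those of the positive one-row aggregations, which are always exact, can intersect in a larger set. Thus exactness does not guarantee strength at the first level of the Lasserre hierarchy [13].

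At level $n$ the hierarchy gives the convex hull of the feasible set, so only exactness matters. We ask where, between these two levels, exactness starts to help. A lower bound requires a solution of the relaxation that satisfies dense equations with unrelated real coefficients. It must satisfy them without error, because the exactness of an aggregation can rest on arbitrarily small differences between its weights.

The familiar lower bounds of linear level use either symmetry, as for Grigoriev's knapsack equation $\sum_i z_i=r$ [7, 14, 19], or sparse constraints [21]. Kothari, O'Donnell and Schramm [11] showed how to impose certain global constraints exactly in the sparse setting. For dense equations without symmetry, the published bounds that we know of are sublinear. Ghosh et al. [6] reach level $n^{\Omega(\varepsilon)}$ for sign vectors in a random subspace of dimension at least $n^{2/3+\varepsilon}$, and conjecture similar bounds for more general distributions. Kunisky [12] gives deterministic incoherence conditions that reach level about $\log n/\log\log n$. Hsieh and Kothari [10] treat random quadratic systems at level two.

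### 1.1 Our Contributions

The paper has three main results, Theorems 4.1, 5.1 and 6.1.

Theorem 4.1 concerns linear systems in which no combination of the rows is concentrated on few coordinates. For right-hand sides near the centre, it allows the level and the number of rows to be $\Omega(n)$ *simultaneously*. Corollary 4.5 deduces that, for sufficiently spread systems, the relaxation contains every point of the LP relaxation that stays away from the faces of the cube. For Gaussian systems with at most $cn$ rows, the level in [6] becomes linear. That work allows many more rows, and we do not cover its full range.

Theorem 5.1 is an intermediate value theorem for a single quadratic equation whose quadratic part has linear stable rank and is not dominated by the linear part. If the quadratic takes substantially positive and substantially negative values on the cube, then $\Omega(n)$ levels cannot rule out a zero.

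Theorem 6.1 answers the question above for random aggregations on regular graphs. They need $\Theta(n)$ levels to improve the trivial bound $n$ by any fixed fraction. In contrast, every positive row gives a bound of at most $n/2$ at level two.

The two deterministic theorems share one method. A truncated Fourier integral gives a functional that is feasible up to exponentially small errors, and Section 3 removes these errors. Correcting an approximate solution by projection appears in [6]. We control the effect of this correction by differentiating a minimal norm with respect to a weight, an idea taken from Berndtsson and Lempert [1], and by commutator estimates in the style of Hörmander [9]. Other borrowed ideas are credited where they are used. Sections 4 and 5 treat linear and quadratic equations, Section 6 treats stable sets, and Section 7 lists open questions. Appendix A proves an exponential sum estimate.

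### 1.2 Notation

We use sign variables $x\in\{\pm1\}^n$ and binary variables $z_i=(1+x_i)/2$. Complex functions on the cube carry the inner product $\langle p,q\rangle=\mathbb E[\bar pq]$, where $\mathbb E$ is the uniform average. The monomials $x^S=\prod_{i\in S}x_i$ form an orthonormal basis.

Let $\mathsf P_k$ be the real span of the monomials with $|S|\le k$, and let $\Pi_k$ be the orthogonal projection onto its complex span. We have $\dim\mathsf P_{\delta n}\le (e/\delta)^{\delta n}$ for $0<\delta\le1$. The restriction of a vector $v$ to $S$ is $v_S$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

## 2 Background & Preliminaries

### 2.1 Lasserre relaxations

For a system $f_1=\dots=f_\kappa=0$, put $\mathsf I_k=\sum_l f_l\,\mathsf P_{k-\deg f_l}$. For an integer $d\ge1$, a *level-$d$ solution* is a linear functional $L$ on $\mathsf P_{2d}$ such that

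$$L(1)=1,\qquad L(p^2)\ge0\quad(p\in\mathsf P_d),\qquad L(\mathsf I_{2d})=0 .$$

The vectors $(L(x_1),\dots,L(x_n))$ form a compact convex set, the *level-$d$ relaxation*. If some variables are fixed, every level-$d$ solution of the remaining system gives one of the original system by substitution. We use this repeatedly.

Let $G=(\mathsf V,\mathsf E)$ have $n$ vertices, $m$ edges and stability number $\alpha(G)$. As in [23], a matrix $B\in\mathbb R^{\kappa\times m}$ defines the aggregation

$$\sum_{(i,j)\in\mathsf E}b^l_{ij}z_iz_j=0,\qquad l=1,\dots,\kappa. \tag{1}$$

It is *exact* if its binary solutions are the incidence vectors of stable sets. Let $\nu_d(G,B)$ be the maximum of $\sum_iL(z_i)$ over its level-$d$ solutions. Level one is the Shor relaxation. If (1) is exact, then $\nu_n(G,B)=\alpha(G)$.

**Observation 2.1.** *If $G$ is regular with $m\ge1$ and $B$ has a positive row, then $\nu_2(G,B)\le n/2$.*

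*Proof.* We have $L(z_iz_j)=L((z_iz_j)^2)\ge0$, so the positive row forces $L(z_iz_j)=0$ on every edge. Hence $1-L(z_i)-L(z_j)=L((1-z_i-z_j)^2)\ge0$. Sum over the edges. $\square$

### 2.2 Operators and asymptotics

Let $\partial_ix^S=x^{S\setminus\{i\}}$ if $i\in S$, and $\partial_ix^S=0$ otherwise. Multiplication by $x_i$ equals $\partial_i^*+\partial_i$. Put

$$N_i=\partial_i^*\partial_i,\qquad N=\sum_iN_i,\qquad Z_i=[\partial_i,\partial_i^*]=1-2N_i .$$

Thus $Nx^S=|S|x^S$, and $Z_i$ changes the sign of $x_i$. Operators with different indices commute. For $\rho>\sigma\ge0$, define

$$Y_i=\rho\,\partial_i^*+\sigma\,\partial_i,\qquad \omega=\rho^2-\sigma^2,\qquad\text{so that}\quad [Y_i^*,Y_i]=\omega Z_i. \tag{2}$$

If $\rho=e^\tau$ and $\sigma=e^{-\tau}$, then $e^{\tau N}fe^{-\tau N}=f(Y)$ for every multilinear $f$, viewed as a multiplication operator.

We argue along sequences of instances with $n\to\infty$. A quantity is *negligible* if its modulus or norm is at most $e^{-\Omega(n)}$, uniformly in the polynomials and parameters under discussion. The symbol $\approx$ denotes equality up to a negligible error. Multiplication by $e^{o(n)}$ preserves negligibility. By Taylor's theorem, if $a>0$ is fixed and $h$ is real with $|h|\le an$, then

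$$e^{\mathrm ih}\approx\sum_{j\le10an}(\mathrm ih)^j/j! . \tag{3}$$

## 3 From Approximate to Exact Solutions

Consider a sequence of systems with $d=o(n)$ and $D=\lfloor\delta n\rfloor$, where $\delta\in(0,1)$ is fixed. For $p\in\mathsf P_D$ and $\tau\ge0$, define the seminorm

$$[p]_\tau=\min\{\|e^{\tau N}h\|:h\in p+\mathsf I_D\}.$$

**Proposition 3.1.** *Suppose that, for some fixed $\eta\in(0,\delta)$, a linear functional $L$ on $\mathsf P_{2D}$ satisfies the following conditions.*

- *(A) $|L(pq)|\le e^{o(n)}\|p\|\|q\|$ for $p,q\in\mathsf P_D$.*
- *(B) $|L(h)|\le e^{-\Omega(n)}(\dim\mathsf P_D)^{-1/2}\|h\|$ for $h\in\mathsf I_{2D}$.*
- *(C) $L(p^2)\ge e^{-o(n)}[p]_0^2-e^{-\Omega(n)}\|p\|^2$ for $p\in\mathsf P_{\eta n}$.*

*Suppose also that*

- *(D) $[p]_1\le e^{o(n)}[p]_0$ for $p\in\mathsf P_d$.*

*Then, for large $n$, some linear functional $\widetilde L$ vanishes on $\mathsf I_{2D}$ and satisfies $\widetilde L(p^2)\ge0$ for $p\in\mathsf P_d$, strictly if $p\notin\mathsf I_D$.*

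*Proof.* Let $\widetilde L$ be the composition of $L$ with the orthogonal projection onto $\mathsf I_{2D}^\perp$. If $p\in\mathsf I_D$, then $\widetilde L(p^2)=0$. Otherwise let $h$ attain $[p]_1$, and put $h_0=\Pi_{\eta n}h$. Then

$$p^2-h^2\in\mathsf I_{2D},\qquad \|h\|\le[p]_1,\qquad \|h-h_0\|\le e^{-\eta n}[p]_1 .$$

Also $\|h^2\|\le\|h\|_\infty\|h\|\le(\dim\mathsf P_D)^{1/2}\|h\|^2$. Applying (B), (A) and (C) in turn gives

$$\widetilde L(p^2)=\widetilde L(h^2)\ge L(h_0^2)-e^{-\Omega(n)}[p]_1^2\ge e^{-o(n)}[h_0]_0^2-e^{-\Omega(n)}[p]_1^2 .$$

By (D), $[h_0]_0\ge[p]_0-e^{-\eta n}[p]_1\ge e^{-o(n)}[p]_1$. So the right-hand side is positive for large $n$. $\square$

The next lemma reduces (D) to an estimate at a single value of $\tau$. Write $\mathsf J=e^{\tau N}\mathsf I_D$, and let $\Pi_{\mathsf J}$ be the orthogonal projection onto it.

**Lemma 3.2.** *Let $1\le\xi=o(n)$. Let $K\ge0$ be independent of $n$ and integrable on $[\tau_0,\infty)$ for every $\tau_0>0$. Suppose that*

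$$\|\Pi_{\mathsf J}Ng\|^2\le K(\tau)\big(\langle g,Ng\rangle+\xi\big) \tag{4}$$

*for all $\tau>0$ and all unit vectors $g\in\mathsf P_D$ orthogonal to $\mathsf J$. Then (D) holds.*

*Proof.* Take $p\in\mathsf P_d\setminus\mathsf I_D$. The function $\varphi(\tau)=\log[p]_\tau$ is smooth. If $h$ attains $[p]_\tau$, then $g=e^{\tau N}h/[p]_\tau$ is a unit vector orthogonal to $\mathsf J$. As $u\to0$,

$$\frac{[p]_{\tau+u}^2}{[p]_\tau^2}=\min_{j\in\mathsf J}\|e^{uN}(g+j)\|^2=1+2u\langle g,Ng\rangle+2u^2\|Ng\|^2-4u^2\|\Pi_{\mathsf J}Ng\|^2+O(u^3).$$

Consequently $\varphi'=\langle g,Ng\rangle\in[0,n]$, and

$$\varphi''=2\big(\|Ng\|^2-\langle g,Ng\rangle^2\big)-4\|\Pi_{\mathsf J}Ng\|^2\ge-4K\,(\varphi'+\xi).$$

Since $\varphi(\tau)\le d\tau+\log\|p\|$, we have $\liminf_{\tau\to\infty}\varphi'(\tau)\le d$. Integrating the inequality $(\log(\varphi'+\xi))'\ge-4K$ therefore gives

$$\varphi'(\tau)\le(d+\xi)\exp\Big(4\int_{\tau_0}^\infty K\Big)=o(n)\qquad(\tau\ge\tau_0).$$

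Thus $\varphi(1)-\varphi(0)\le\tau_0n+o(n)$, uniformly in $p$, for every fixed $\tau_0>0$. $\square$

## 4 Linear Systems with Many Rows

**Definition 1.** A matrix with $n$ columns is *$(\gamma,\beta)$-spread* if every $v$ in its row space satisfies $\|v_S\|^2\le\beta\|v\|^2$ whenever $|S|\le\gamma n$.

Every aggregation of a spread system is spread. Since the relaxations depend only on the span of the equations, we may take the rows to be orthonormal.

**Theorem 4.1.** *For every $\gamma\in(0,1)$ there is $c>0$ with the following property. Let $A\in\mathbb R^{\kappa\times n}$ have orthonormal rows and be $(\gamma,1/5)$-spread. If*

$$\kappa+d+\|y\|^2\le cn,$$

*then the system $Ax=y$, $x\in\{\pm1\}^n$, has a level-$d$ solution.*

We first treat the homogeneous system $f=Ax=0$. In Lemmas 4.2–4.4, $A$ has $\kappa=o(n)$ orthonormal rows and is $(\gamma,1/4)$-spread, and $\delta\le\gamma/4$.

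### 4.1 Division by the Equations

With $Y$ as in (2), put $\nabla_l=\sum_ia_{li}\partial_i$ and $M_l=f_l(Y)=\rho\nabla_l^*+\sigma\nabla_l$. The operators $M_l$ commute.

**Lemma 4.2.** *Let $k\le\gamma n$ be an integer and $q_1,\dots,q_\kappa\in\mathsf P_k$. There are $r_{lj}=-r_{jl}\in\mathsf P_{k-1}$ such that the polynomials $\tilde q_l=q_l+\sum_jM_jr_{lj}$ satisfy*

$$\sum_lM_l\tilde q_l=\sum_lM_lq_l,\qquad \omega\sum_l\|\tilde q_l\|^2\le2\Big\|\sum_lM_lq_l\Big\|^2 .$$

*Proof.* The identity holds for every antisymmetric $r$. Choose $r$ to minimize $\sum_l\|\tilde q_l\|^2$, and rename $\tilde q$ as $q$. The optimality condition is

$$\Pi_{k-1}M_j^*q_l=\Pi_{k-1}M_l^*q_j. \tag{5}$$

Put $C_{lj}=[\nabla_l,\nabla_j^*]=\sum_ia_{li}a_{ji}Z_i$. On the monomial $x^S$, the matrix $(C_{lj})$ acts as $I-2A_SA_S^\top$, where $A_S$ consists of the columns in $S$. For $|S|\le k$ this matrix is at least $I/2$. Since $[M_l^*,M_j]=\omega C_{lj}$, we obtain

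$$\Big\|\sum_lM_lq_l\Big\|^2\ge\sum_{l,j}\langle M_j^*q_l,M_l^*q_j\rangle+\frac\omega2\sum_l\|q_l\|^2 .$$

Split the double sum by degree. By (5), the degrees below $k$ contribute a sum of squares. In degree $k$ or $k+1$, the component of $M_j^*q_l$ is $\sigma\nabla_j^*u_l$, where $u_l$ is the component of $q_l$ of one degree less. This contributes $\sigma^2$ times

$$\sum_{l,j}\langle\nabla_j^*u_l,\nabla_l^*u_j\rangle=\Big\|\sum_l\nabla_lu_l\Big\|^2+\sum_{l,j}\langle u_l,C_{lj}u_j\rangle\ge0 .\qquad\square$$

**Lemma 4.3.** *The following statements hold.*

i) *Every $h\in\mathsf I_{2D}$ equals $\sum_lf_lq_l$ with $q_l\in\mathsf P_{2D-1}$ and $\sum_l\|q_l\|^2\le4n\|h\|^2$.*

ii) *Condition (D) holds.*

iii) *For any $y\in\mathbb R^\kappa$, there is no identity $1=\sum_l(f_l-y_l)q_l$ with $q_l\in\mathsf P_{\gamma n}$.*

*Proof.* For (i) and (ii), take $\rho=e^\tau$ and $\sigma=e^{-\tau}$.

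(i) Apply Lemma 4.2 to $e^{\tau N}h$ with $\tau=1/n$, and multiply the resulting identity by $e^{-\tau N}$. Here $\omega\ge4/n$ and $\|e^{\tau N}\|\le e$.

(ii) Let $g$ be as in Lemma 3.2, where $\mathsf J=\sum_lM_l\mathsf P_{D-1}$. Since $[N,M_l]=2\rho\nabla_l^*-M_l$ and $g\perp\mathsf J$,

$$\Big\langle Ng,\sum_lM_lq_l\Big\rangle=2\rho\sum_l\langle\nabla_lg,q_l\rangle\qquad(q_l\in\mathsf P_{D-1}).$$

Lemma 4.2 gives $\|\Pi_{\mathsf J}Ng\|^2\le8\rho^2\omega^{-1}\sum_l\|\nabla_lg\|^2$. Moreover,

$$0=\langle g,M_l\nabla_lg\rangle=\rho\|\nabla_lg\|^2+\rho^{-1}\langle\nabla_l^*g,\nabla_lg\rangle .$$

Hence $\rho^4\|\nabla_lg\|^2\le\|\nabla_l^*g\|^2\le\|\nabla_lg\|^2+1$. It follows that $\|\Pi_{\mathsf J}Ng\|^2\le8\kappa/\omega^2$, which is (4) with $K=8/\omega^2$ and $\xi=\kappa$.

(iii) Choose such an identity with $k=\max_l\deg q_l$ minimal. The degree-$k$ components $u_l$ of the $q_l$ satisfy $\sum_l\nabla_l^*u_l=0$. Lemma 4.2 with $\rho=1$ and $\sigma=0$ gives antisymmetric $r_{lj}\in\mathsf P_{k-1}$ with $u_l+\sum_j\nabla_j^*r_{lj}=0$. The polynomials $q_l+\sum_j(f_j-y_j)r_{lj}$ satisfy the same identity and lie in $\mathsf P_{k-1}$, a contradiction. $\square$

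### 4.2 Positivity

Put $R=\sqrt{\gamma n}/4$ and $r=\delta\sqrt n/20$. Choose $\delta$, and then $\eta$, so small that

$$\dim\mathsf P_{2D}\le e^{R^2/4},\qquad16\eta n\le r^2,\qquad\dim\mathsf P_{\eta n}\le e^{r^4/(64n)}. \tag{6}$$

Normalize Lebesgue measure on $\mathbb R^\kappa$ so that a ball of radius $\eta\sqrt n/2$ has measure one. Every ball of radius $O(\sqrt n)$ then has measure at most $e^{O(\kappa)}=e^{o(n)}$. Let $U_t$ be multiplication by $e^{\mathrm it^\top Ax}$, and define

$$L(h)=\int_{\|t\|\le R}\mathbb E[U_th]\,dt .$$

This is real for real $h$, by the symmetry $t\mapsto-t$.

To prove positivity we write the identity operator, on polynomials of low degree, as an integral of translates of one positive operator. The construction combines a covariant phase measurement [8] with the averaging used for proper group actions [20].

**Lemma 4.4.** *The functional $L$ satisfies (A), (B) and (C).*

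*Proof.* Condition (A) follows from the Cauchy–Schwarz inequality. Let $\|t\|\le2R$, $v=A^\top t$ and $|S|\le2D$. At most $\gamma n/4$ entries of $v$ exceed one in modulus, so

$$\sum_{i\notin S,\ |v_i|\le1}v_i^2\ge\tfrac34\|t\|^2. \tag{7}$$

In particular, $|\mathbb E[U_tx^S]|\le\prod_{i\notin S}|\cos v_i|\le e^{-3\|t\|^2/8}$.

Write $h\in\mathsf I_{2D}$ as in Lemma 4.3(i). Then $\mathbb E[U_th]$ is $-\mathrm i$ times the divergence of the field $t\mapsto(\mathbb E[U_tq_l])_l$. The divergence theorem gives

$$|L(h)|\le e^{o(n)}(\dim\mathsf P_{2D})^{1/2}e^{-3R^2/8}\|h\|,$$

and (B) follows from (6). For (C), fix a unit vector $p\in\mathsf P_{\eta n}$.

*Step 1: transfer to a torus.* For $\theta\in(\mathbb R/2\pi\mathbb Z)^n$, put $(\Phi q)(\theta)=2^{n/2}\,\mathbb E[q\,e^{\mathrm i\theta^\top x}]$. With normalized Haar measure, $\Phi$ is an isometry, and

$$(\Phi U_tq)(\theta)=(\Phi q)(\theta+A^\top t),\qquad\Phi x^S=2^{n/2}\prod_{i\in S}\mathrm i\sin\theta_i\prod_{i\notin S}\cos\theta_i .$$

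Let $s(\theta)=\sum_i(\frac12-\cos2\theta_i)$, and let $\chi$ be the indicator of $\{s\le3\eta n\}$. The function $s$ is $2\sqrt n$-Lipschitz. Under the product density $|\Phi x^S|^2$, the mean of $s(\theta+v)$ is

$$\sum_{i\notin S}\sin^2v_i+\sum_{i\in S}\cos^2v_i. \tag{8}$$

Since $s$ is even in each variable, the operators $\Phi^*e^{\pm\eta s}\Phi$ are diagonal in the monomial basis. By (8) with $v=0$ and Hoeffding's lemma, their eigenvalues are at most $e^{\pm\eta|S|+\eta^2n/2}$. Markov's inequality yields

$$\int_{s>2\eta n}|\Phi p|^2\le e^{-\eta^2n/2},\qquad\|\chi\Phi(1-\Pi_{4\eta n})\|^2\le e^{-\eta^2n/2}. \tag{9}$$

*Step 2: a typical set.* Define

$$\mathsf T=\{\theta:\ s(\theta)\le2\eta n,\ \ \chi(\theta+A^\top t)=0\text{ whenever }r\le\|t\|\le2R\}.$$

For $t$ in this annulus and $|S|\le\eta n$, the mean (8) with $v=A^\top t$ is at least $r^2/2$, by (7). By Hoeffding's inequality, the event $s(\theta+A^\top t)\le4\eta n$ has probability at most $e^{-r^4/(32n)}$ under $|\Phi x^S|^2$.

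Since $|\Phi p|^2\le\sum_{|S|\le\eta n}|\Phi x^S|^2$, this event has negligible mass under $|\Phi p|^2$, by (6). The annulus contains a net of mesh $\eta\sqrt n/2$ with $e^{O(\kappa)}$ points. A union bound, the Lipschitz property and (9) show that $|\Phi p|^2$ has negligible mass outside $\mathsf T$.

*Step 3: a partition of unity.* Put

$$\lambda(\theta)=\frac{\chi(\theta)}{\max\{1,\int_{\|t\|\le2r}\chi(\theta+A^\top t)\,dt\}},\qquad\Lambda=\Phi^*\lambda\Phi .$$

Then $0\preceq\Lambda\preceq1$. Let $\theta\in\mathsf T$ and $V=\int_{\|t\|\le r}\chi(\theta+A^\top t)\,dt$. The Lipschitz property gives $V\ge1$.

For $\|t\|\le r$, the ball of radius $2r$ about $t$ lies between the centred balls of radii $r$ and $2R$. Hence the denominator of $\lambda(\theta+A^\top t)$ equals $V$. Therefore $\int_{\|t\|\le r}\lambda(\theta+A^\top t)\,dt$ equals one on $\mathsf T$. It is at most $e^{o(n)}$ everywhere. Since $U_{-t}\Lambda U_t=\Phi^*\lambda(\cdot-A^\top t)\Phi$, Step 2 gives

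$$p\approx\int_{\|t\|\le r}U_{-t}\Lambda U_tp\,dt,\qquad\qquad\Lambda U_tp\approx0\quad(r\le\|t\|\le2R). \tag{10}$$

*Step 4: conclusion.* Let $u=\int_{\|t\|\le r}U_tp\,dt$. Using both parts of (10), and $R\ge2r$,

$$L(p^2)\approx\int_{\|t\|\le r}\int_{\|t'\|\le R}\langle U_tp,\Lambda U_{t+t'}p\rangle\,dt'\,dt\approx\langle u,\Lambda u\rangle\ge\|\Lambda u\|^2 .$$

On the other hand, (9) and (10) give

$$p-\Lambda u\approx\int_{\|t\|\le r}(U_{-t}-1)\,\Pi_{4\eta n}\Lambda U_tp\,dt .$$

Here $|t^\top Ax|\le\delta n/20$. By (3), we may replace $U_{-t}-1$ by a polynomial in $t^\top Ax$ of degree at most $\delta n/2$ with no constant term. The integral then lies in the complex span of $\mathsf I_D$. Taking real parts, $[p]_0\le\|\Lambda u\|+e^{-\Omega(n)}$. This proves (C). $\square$

***Proof of Theorem 4.1.*** If the theorem fails for some $\gamma$, there is a sequence of counterexamples with $\kappa+d+\|y\|^2=o(n)$. Introduce $k=\lceil100\|y\|^2\rceil+1$ new sign variables $w_j$, and consider

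$$Ax-\frac yk\sum_{j=1}^kw_j=0. \tag{11}$$

In the combination of its rows with multipliers $t$, the old coordinates have squared norm $\|t\|^2$ and the new ones have squared norm at most $\|t\|^2/100$. So (11) is $(\gamma/2,1/4)$-spread for large $n$.

Orthonormalize its rows. By Lemmas 4.3 and 4.4, Proposition 3.1 applies at level $d+k=o(n)$ and gives a functional $\widetilde L$. Let $\psi=\prod_j(1+w_j)/2$. If $\psi$ belonged to the space $\mathsf I_D$ of (11), setting all $w_j=1$ would contradict Lemma 4.3(iii). Hence $\widetilde L(\psi)=\widetilde L(\psi^2)>0$.

The functional $p\mapsto\widetilde L(\psi p)/\widetilde L(\psi)$ is now a level-$d$ solution of $Ax=y$. Indeed, $\psi p^2=(\psi p)^2$, and $Ax-y$ agrees with the left-hand side of (11) wherever $\psi\ne0$. This is a contradiction. $\square$

### 4.3 Comparison with the LP Relaxation

**Corollary 4.5.** *For $\gamma,\varepsilon\in(0,1)$ there is $c>0$ with the following property. If $A$ is $(\gamma,\varepsilon/100)$-spread and $\operatorname{rank}A+d\le cn$, then, for every $b$, the level-$d$ relaxation of $Ax=b$ contains*

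$$\{x\in[-1+\varepsilon,1-\varepsilon]^n:Ax=b\}.$$

*Proof.* Let $x^*$ belong to this set, and assume that $A$ has $\kappa$ orthonormal rows. By separation, it suffices to find, for each $w\in\mathbb R^n$, a point $x$ of the relaxation with $w^\top x\ge w^\top x^*$.

We may replace $w$ by a vector of least $\ell_1$-norm in its class modulo the row space. LP duality then gives $h\in\ker A$ with $\|h\|_\infty\le1$ and $w^\top h=\|w\|_1$. Choose independent $X_i\in\{0,\pm1\}$ with $\Pr(X_i=0)=\varepsilon/8$ and with mean vector $x^*+\varepsilon h/2$. Let $F=\{i:X_i=0\}$.

For a unit vector $v$ in the row space, the entries with $v_i^2\le1/(\gamma n)$ carry squared norm at least $0.99$. Hoeffding's inequality gives $\|v_F\|^2\ge0.9\,\varepsilon/8$ with probability $1-e^{-\Omega(n)}$. Take a union bound over a net of mesh $\sqrt{\varepsilon/8}/5$, which has $e^{O(\kappa)}$ points. Note also that the mean of $\|b-AX\|^2$ is at most $\kappa$. For small $c$, it follows that

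$$A_FA_F^\top\succeq\frac\varepsilon{16}I,\qquad\|b-AX\|^2\le\frac{16\kappa}\varepsilon \tag{12}$$

with probability at least $1-\varepsilon/8$.

Under (12), $A_F$ is $(\gamma,1/5)$-spread and $|F|>\gamma n$. Fix $x_i=X_i$ outside $F$, and apply Theorem 4.1 after orthonormalizing the rows. We obtain a point of the relaxation with objective value at least $\Xi=w^\top X-\|w_F\|_1$.

The variable $\Xi-w^\top x^*$ has mean $\frac38\varepsilon\|w\|_1$ and modulus at most $2\|w\|_1$. It is therefore nonnegative for some outcome satisfying (12). $\square$

**Lemma 4.6.** *For each $\beta\in(0,1)$ there is $\gamma>0$ such that, with probability $1-e^{-\Omega(n)}$, a $\kappa\times n$ standard Gaussian matrix with $\kappa\le\gamma n$ is $(\gamma,\beta)$-spread and has least singular value at least $\sqrt n/2$.*

*Proof.* The singular values of a $\kappa\times k$ standard Gaussian matrix lie within $\sqrt\kappa+u$ of $\sqrt k$ with probability at least $1-2e^{-u^2/2}$, for $k\ge\kappa$ [5]. Apply this with $u=\sqrt{\beta n}/4$ to the whole matrix and to every set of $\lfloor\gamma n\rfloor$ columns. For small $\gamma$, a union bound shows that all these submatrices have norm at most $\sqrt{\beta n}/2$. $\square$

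Thus, with high probability, level $cn$ accepts a Gaussian system $Ax=0$ with at most $cn$ rows, although it almost surely has no solution in signs. Lattice reduction certifies its infeasibility in polynomial time, also with high probability [22].

## 5 One-Row Quadratic Equations

Let $Q$ be symmetric with zero diagonal, and let

$$f(x)=y+a^\top x+\sum_{i<j}Q_{ij}x_ix_j,\qquad\|Q\|\le1,\quad\|a\|^2\le n,\quad\|Q\|_F^2\ge\gamma n. \tag{13}$$

Up to scaling, this says that the stable rank $\|Q\|_F^2/\|Q\|^2$ is $\Omega(n)$ and that $\|a\|=O(\|Q\|_F)$.

**Theorem 5.1.** *For every $\gamma\in(0,1)$ there is $c>0$ with the following property. If $f$ satisfies (13) and $d\le cn$, then $f=0$ has a level-$d$ solution in each of these cases:*

i) *$|y|\le cn$;*

ii) *$f$ takes a value at most $-\gamma n$ and a value at least $\gamma n$ on the cube.*

*Example* 1. Take a graph of bounded degree without isolated vertices, with maximum cut $k$. By (ii), $\Omega(n)$ levels accept the statement that some cut has size exactly $y$, for every *real* $y\in[\varepsilon n,k-\varepsilon n]$. $\diamond$

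In Lemmas 5.2–5.4 we assume (13), $y=o(n)$, $\delta\le\gamma/352$, and

$$\|a_S\|^2\le\|Q\|_F^2/48\qquad\text{whenever }|S|\le\gamma n. \tag{14}$$

The last assumption is removed in the proof of the theorem. Note that every row of $Q$ has norm at most one, and that $|f|\le2n$ for large $n$.

### 5.1 Division by the Equation

**Lemma 5.2.** *Let $\rho=e^\tau>1$ and $M=e^{\tau N}fe^{-\tau N}$. Then*

$$\|Mq\|^2\ge\tfrac14(\rho^4-1)\gamma n\|q\|^2\qquad(q\in\mathsf P_{2D}). \tag{15}$$

*Moreover, $\|q\|=O(\|fq\|)$ for $q\in\mathsf P_{2D}$, we have $1\notin\mathsf I_D$, and (D) holds.*

*Proof.* Use (2) to move each $Y_i^*$ to the right of $Y_i$ in $f(Y)^*f(Y)$. With $M=f(Y)$ and $M_i=a_i+\sum_jQ_{ij}Y_j$, this gives

$$\|Mq\|^2=\|M^*q\|^2+\omega\sum_i\langle M_i^*q,Z_iM_i^*q\rangle+\omega^2\sum_{i<j}Q_{ij}^2\langle q,Z_iZ_jq\rangle. \tag{16}$$

This is a Boolean form of an identity of Newman and Shapiro [17]. It holds for every quadratic and all $\rho>\sigma\ge0$.

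Now take $\sigma=1/\rho$, $\|q\|=1$ and $\mu=\langle q,Nq\rangle$. Put $\nabla_i=\sum_jQ_{ij}\partial_j$, so that $M_i^*=a_i+\rho^{-1}\nabla_i^*+\rho\nabla_i$. The operator $\nabla_i$ commutes with $N_i$, and

$$\sum_i\|\nabla_iq\|^2\le\mu,\qquad[\nabla_i,\nabla_i^*]=\sum_jQ_{ij}^2Z_j. \tag{17}$$

In particular, $\|(a_i+\rho^{-1}\nabla_i^*)q\|^2\ge\rho^{-2}\sum_jQ_{ij}^2\langle q,Z_jq\rangle$. Using $\|u+v\|^2\ge\frac12\|u\|^2-\|v\|^2$, we get

$$\sum_i\|M_i^*q\|^2\ge\tfrac12\rho^{-2}\|Q\|_F^2-2\rho^2\mu .$$

Also $\|\nabla_i^*N_iq\|^2\le\|\nabla_iq\|^2+\|N_iq\|^2$ by (17). Together with (14), this gives

$$\sum_i\|M_i^*N_iq\|^2\le3\sum_ia_i^2\|N_iq\|^2+9\rho^2\mu\le\tfrac1{16}\|Q\|_F^2+9\rho^2\mu .$$

The first sum in (16) equals $\sum_i(\|M_i^*q\|^2-2\|M_i^*N_iq\|^2)$. The second is at least $\frac12\|Q\|_F^2-2\mu$, because $Z_iZ_j\succeq1-2N_i-2N_j$. Since $\omega+\rho^{-2}=\rho^2$ and $\mu\le\gamma n/176$,

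$$\|Mq\|^2\ge\omega\rho^2\big(\tfrac38\|Q\|_F^2-22\mu\big)\ge\tfrac14\omega\rho^2\gamma n .$$

This proves (15). Applying (15) to $e^{\tau N}q$ with $\tau=1/n$ gives $\|q\|=O(\|fq\|)$. If $fq=1$, letting $\tau\to\infty$ instead gives $q=0$, which is impossible. Hence $1\notin\mathsf I_D$.

For (D), write $M=\sum_{j=-2}^2\rho^jT_j$, where $T_j=T_{-j}^*$ raises degrees by $j$. Explicitly,

$$T_{-1}=\sum_ia_i\partial_i,\qquad T_{-2}=\tfrac12\sum_i\partial_i\nabla_i,\qquad T_0=y+\sum_i\partial_i^*\nabla_i .$$

Let $g$ be as in Lemma 3.2, and now put $\mu=\langle g,Ng\rangle$. By Cauchy–Schwarz and (17), each of $T_{-1}g$, $T_{-2}g$ and $(T_0-y)g$ has norm at most $\sqrt{n\mu}$. Apply (16) with $\rho=1$ and $\sigma=0$ to the linear and quadratic parts separately. This gives $\|T_1g\|^2,\|T_2g\|^2\le n\mu+\mu+n$.

Since $g\perp\mathsf J=M\mathsf P_{D-2}$, every $q\in\mathsf P_{D-2}$ satisfies

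$$\langle Ng,Mq\rangle=\langle g,([N,M]-2M)q\rangle=\sum_{j\le1}(j-2)\rho^j\langle T_{-j}g,q\rangle .$$

By (15), we obtain (4) with $\xi=1+y^2/n$ and $K=C\rho^2/(\rho^4-1)$, where $C$ depends only on $\gamma$. Lemma 3.2 applies. $\square$

### 5.2 Positivity

The next estimate is proved in Appendix A.

**Lemma 5.3.** *There is $c_0>0$, depending only on $\gamma$, with the following property. Let $|S|\le\gamma n/4$, and let $h$ be a real function that becomes affine whenever the variables in $S$ are fixed. Then $|\mathbb E\,e^{\mathrm i(tf+h)}|\le2e^{-c_0t^2n}$ for $|t|\le1/2$.*

Let $U_t$ be multiplication by $e^{\mathrm itf}$, and put $Z_T=\prod_{i\in T}Z_i$. The function $Z_Tf-f$ becomes affine once the variables in $T$ are fixed. Expanding $p$ and $q$ in monomials therefore gives

$$|\langle U_{t'}p,Z_TU_tq\rangle|\le2\dim\mathsf P_k\;e^{-c_0(t-t')^2n}\|p\|\|q\| \tag{18}$$

whenever $\deg p,\deg q,|T|\le k\le2D$ and $|t-t'|\le1/2$.

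Put $t_0=\delta/240$. Choose $\delta$, and then $\eta\le\delta/6$, so small that

$$\dim\mathsf P_{2D}\le e^{c_0n/32},\qquad2^{\eta n}\dim\mathsf P_{\eta n}\le e^{c_0t_0^2n/2}. \tag{19}$$

Define

$$L(h)=\int_{-1/2}^{1/2}\mathbb E[U_th]\,dt .$$

The operators $U_t$ no longer act as translations of a torus. We use instead a separation of positive and negative times, suggested by the incoming and outgoing waves of scattering theory [15].

**Lemma 5.4.** *The functional $L$ satisfies (A), (B) and (C).*

*Proof.* Condition (A) is immediate. Since $L(fq)=-\mathrm i\,\mathbb E[U_{1/2}q-U_{-1/2}q]$, condition (B) follows from (18), (19) and Lemma 5.2. For (C), fix a unit vector $p\in\mathsf P_{\eta n}$.

*Step 1: a degree cutoff.* Choose $k=\lfloor\eta n\rfloor$ independent uniform indices $i_1,\dots,i_k$. Let $\Lambda$ be the average, over this choice, of the spectral projection on which $N_{i_1}+\dots+N_{i_k}\le\delta k/2$. Then $\Lambda$ is diagonal and $0\preceq\Lambda\preceq1$.

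By Hoeffding's inequality, its eigenvalues are negligibly close to one in degrees at most $\delta n/3$, and negligible in degrees at least $2\delta n/3$. Each projection in the average is a function of at most $k$ of the $Z_i$. So $\Lambda$ is a combination of operators $Z_T$ with $|T|\le k$, and the moduli of its coefficients sum to at most $2^k$.

If $t_0\le|t-t'|\le1/2$, then (18) and (19) show that both $\langle U_{t'}p,U_tp\rangle$ and $\langle U_{t'}p,\Lambda U_tp\rangle$ are negligible. If $|t|\le t_0$, then (3) shows that $U_tp$ is negligibly close to a polynomial of degree at most $\delta n/3$, so $(1-\Lambda)U_tp\approx0$. Together these give

$$\langle U_{t'}p,(1-\Lambda)U_tp\rangle\approx0\qquad(-\tfrac14\le t'\le0\le t\le\tfrac14). \tag{20}$$

*Step 2: a lower bound on $L(p^2)$.* Put $v=\int_0^{1/4}U_tp\,dt$ and $w=U_{-1/4}v$. The quantity $\|v\|^2+2\operatorname{Re}\langle w,v\rangle$ is the integral of $\langle p,U_tp\rangle$ against a trapezoid. This trapezoid equals $1/4$ on $[-\frac14,\frac14]$ and vanishes outside $[-\frac12,\frac12]$. Since $\langle p,U_tp\rangle\approx0$ for $\frac14\le|t|\le\frac12$, (20) gives

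$$\tfrac14L(p^2)\approx\|v\|^2+2\operatorname{Re}\langle w,\Lambda v\rangle\ge\|v\|^2-\langle v,\Lambda v\rangle-\langle w,\Lambda w\rangle .$$

Let $\Pi=\Pi_{D-2}$, $\Pi'=U_{1/4}\Pi U_{-1/4}$ and $u=v-\Pi v-\Pi'v$. By (18) and (19),

$$\Pi_DU_{1/4}\Pi_D\approx0, \tag{21}$$

so $\Pi\Pi'\approx0$. Hence $\|u\|^2\approx\|v\|^2-\|\Pi v\|^2-\|\Pi w\|^2$. Since $\Lambda\preceq\Pi+e^{-\Omega(n)}$, we obtain

$$\tfrac14L(p^2)\ge\|u\|^2-e^{-\Omega(n)} .$$

*Step 3: distance to the ideal.* We have $\mathrm ifv=U_{1/4}p-p$. Apply $\Pi_D$ to this identity. By (21), both $\Pi_DU_{1/4}p$ and $\Pi_Df\Pi'v=\Pi_DU_{1/4}f\Pi w$ are negligible. Thus

$$p\approx-\mathrm if\Pi v-\mathrm i\Pi_Dfu .$$

The first term lies in the complex span of $\mathsf I_D$. Hence $[p]_0\le2n\|u\|+e^{-\Omega(n)}$, and (C) follows. $\square$

***Proof of Theorem 5.1.*** (i) Suppose that there is a sequence of counterexamples with $d+|y|=o(n)$. Put $\zeta=\gamma/400$ and $H=\{i:a_i^2>1/\zeta\}$, so that $|H|\le\zeta n$. Fixing random signs on $H$ changes the constant term by a quantity of mean square at most $2n$. Fix signs for which the change is at most $\sqrt{2n}$ in modulus.

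The remaining quadratic part $Q'$ has $\|Q'\|_F^2\ge\gamma n/2$. The remaining linear part $a'$ differs from the restriction of $a$ by a vector of norm at most $\sqrt{\zeta n}$. For $|S|\le\zeta^2n$ we therefore have

$$\|a'_S\|^2\le4\zeta n\le\|Q'\|_F^2/48 .$$

After division by two, the remaining equation satisfies (13) and (14) with $\zeta^2$ in place of $\gamma$. By Lemmas 5.2 and 5.4, Proposition 3.1 gives a functional $\widetilde L$, and $\widetilde L(1)>0$ because $1\notin\mathsf I_D$. Normalizing it gives a level-$d$ solution, a contradiction.

(ii) We may assume that $n$ is large. By averaging, there is a set $F$ of $\lceil\gamma^2n/20\rceil$ indices whose principal submatrix has squared Frobenius norm $\Omega(n)$. For a sign vector $v$, let $y(v)$ be the constant term after fixing $x_i=v_i$ outside $F$. Then

$$|y(v)-f(v)|\le2\sqrt{|F|n}<\gamma n ,$$

so $y(v)$ takes both signs. Changing one entry of $v$ changes $y(v)$ by at most $4\sqrt n$. Hence $|y(v)|\le4\sqrt n$ for some $v$. The corresponding equation in $x_F$ has a linear part of norm at most $2\sqrt n$. After scaling by a constant, (i) applies with a smaller $\gamma$. $\square$

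## 6 Random Aggregations of the Stable Set Problem

We return to the aggregation (1). Scaling a row has no effect, so Gaussian rows are equivalent to the rows drawn uniformly from a ball in [23, §3.2].

**Theorem 6.1.** *For every $\varepsilon\in(0,1)$ there is $c>0$ with the following property. Let $G$ be a regular graph with $n$ vertices and $m\ge1$ edges, and let $B\in\mathbb R^{\kappa\times m}$ have independent standard Gaussian entries. Suppose that either*

i) *$\kappa=1$, or*

ii) *$\kappa\le cn$ and $\alpha(G)\ge\varepsilon n$.*

*Then (1) is almost surely exact, but with probability at least $1-e^{-cn}$,*

$$\nu_d(G,B)\ge(1-\varepsilon)n\qquad\text{for all }1\le d\le cn .$$

*Proof.* Exactness was observed in [23]: each non-stable set satisfies (1) with probability zero. Let $\Delta$ be the degree, so that $m=\Delta n/2$. By decreasing $c$, we may assume that $n$ is large.

We choose a set $F$ of $k=\lfloor\varepsilon n\rfloor$ vertices, independently of $B$, and fix $z_j=1$ outside $F$. Since $L(z_i)\ge0$ for every solution $L$, it suffices to find a level-$d$ solution of the remaining system.

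*Case (ii).* Take $F$ to be stable. For $i\in F$, let $g_i$ be the sum of the columns of $B$ indexed by edges at $i$. Let $g_0$ be the sum of all other columns. These vectors are independent, and the remaining system is

$$\sum_{i\in F}g_ix_i=-2g_0-\sum_{i\in F}g_i .$$

After division by $\sqrt\Delta$, its matrix is standard Gaussian. Its right-hand side has independent centred Gaussian entries of variance at most $2n$.

For any fixed $c'>0$, Lemma 4.6 and Gaussian concentration give the following with probability $1-e^{-\Omega(n)}$. The matrix is $(\gamma,1/5)$-spread for an absolute constant $\gamma$, and after orthonormalization the right-hand side has squared norm at most $16(n/k)(\kappa+c'n)$. Theorem 4.1 applies if $c'$ and $c$ are small enough.

*Case (i).* By averaging, choose $F$ to span at least $\varepsilon^2m/2$ edges. Let $W$ be the symmetric matrix with entries $b_{ij}/\sqrt\Delta$ on edges and zero elsewhere. Put $t_j=1$ on $F$ and $t_j=2$ outside $F$. After multiplication by $4/\sqrt\Delta$, the remaining equation is

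$$y+a^\top x_F+\sum_{i<j,\ i,j\in F}W_{ij}x_ix_j=0,\qquad y=\tfrac12t^\top Wt,\quad a=(Wt)_F .$$

For any fixed $c'>0$, the following events hold with probability $1-e^{-\Omega(n)}$.

- We have $|y|\le c'n$, since $y$ is centred Gaussian with variance at most $8n$.
- We have $\|a\|\le3\sqrt n$ and $\|W\|_F\le2\sqrt n$. These norms are $\sqrt8$-Lipschitz in $B$, and their means are at most $2\sqrt n$ and $\sqrt n$.
- At most $\varepsilon^2m/8$ edges have $|b_{ij}|\le\varepsilon^2/16$, by Hoeffding's inequality.
- We have $u^\top Wv\le3n$ for all $4^n$ pairs of sign vectors, since each such variable has variance at most $2n$.

We next remove a few vertices to bound the operator norm, as in [16]. Grothendieck's inequality [18] implies that the maximum of $\operatorname{tr}(\pm WX)$ over $X\succeq0$ with unit diagonal is at most twice the maximum of $u^\top Wv$ over sign vectors. By SDP duality, there are diagonal matrices $\Theta_\pm\succeq\pm W$ of trace at most $6n$. They are nonnegative because $W$ has zero diagonal. Their sum $\Theta$ satisfies $-\Theta\preceq W\preceq\Theta$.

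Let $H=\{i\in F:\Theta_{ii}>96/\varepsilon^2\}$. Then $|H|\le\varepsilon^2n/8$, so at most $\varepsilon^2m/4$ edges meet $H$. The set $F\setminus H$ has at least $\varepsilon n/2$ vertices, and it spans at least $\varepsilon^2m/8$ edges with $|b_{ij}|>\varepsilon^2/16$. Its principal submatrix $Q$ of $W$ therefore satisfies

$$\|Q\|\le96/\varepsilon^2,\qquad\|Q\|_F^2\ge\varepsilon^6n/2048 .$$

If we fix random signs on $H$, the squared changes in $y$ and $a_{F\setminus H}$ have total mean at most $\|a\|^2+\|W\|_F^2\le13n$. So some choice of signs changes both by $O(\sqrt n)$. After scaling by a constant depending only on $\varepsilon$, the equation on $F\setminus H$ satisfies (13), with $\gamma$ depending only on $\varepsilon$. Theorem 5.1(i) applies if $c'$ and $c$ are small enough. $\square$

Since $\nu_n(G,B)=\alpha(G)\le n/2$ almost surely, the order of the level in Theorem 6.1 is optimal. Case (ii) includes all regular graphs of bounded degree, for small $\varepsilon$.

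The comparison with Observation 2.1 is the main conclusion for aggregations. At level one, restricting to positive weights can weaken the closure [23]. At level two, a single positive row already enforces every edge equation. On a regular graph of bounded degree, even $\Omega(n)$ random rows, each exact on its own, leave the bound nearly trivial for $\Omega(n)$ levels.

## 7 Concluding Remarks and Future Directions

We have given deterministic conditions under which linearly many levels of the Lasserre hierarchy accept dense equations exactly, whether or not they have a binary solution. For random aggregations of the stable set problem on regular graphs, they show that exactness brings almost no benefit below linear level. The constants are small, and we have not tried to optimize them. Three questions remain open.

i) Does Theorem 6.1(ii) hold without the assumption on $\alpha(G)$? This calls for a version of Theorem 5.1 with many quadratic rows.

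ii) Can the stable rank assumption be removed from Theorem 5.1(ii), and does the theorem extend to every fixed degree?

iii) How many rows can Theorem 4.1 allow? In particular, does a Gaussian system $Ax=0$ with $(1-\varepsilon)n$ rows have solutions of linear level for every fixed $\varepsilon>0$?

## References

[1] B. Berndtsson and L. Lempert. "A proof of the Ohsawa–Takegoshi theorem with sharp estimates". *Journal of the Mathematical Society of Japan*, vol. 68 (2016).

[2] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[3] G. H. Bradley. "Transformation of integer programs to knapsack problems". *Discrete Mathematics*, vol. 1 (1971).

[4] V. Chvátal and P. L. Hammer. "Aggregation of inequalities in integer programming". *Annals of Discrete Mathematics*, vol. 1 (1977).

[5] K. R. Davidson and S. J. Szarek. "Local operator theory, random matrices and Banach spaces". In: *Handbook of the Geometry of Banach Spaces*, vol. 1. North-Holland, 2001.

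[6] M. Ghosh, F. G. Jeronimo, C. Jones, A. Potechin, and G. Rajendran. "Sum-of-squares lower bounds for Sherrington–Kirkpatrick via planted affine planes". arXiv:2009.01874 (2020).

[7] D. Grigoriev. "Complexity of Positivstellensatz proofs for the knapsack". *Computational Complexity*, vol. 10 (2001).

[8] A. S. Holevo. *Probabilistic and Statistical Aspects of Quantum Theory*. North-Holland, 1982.

[9] L. Hörmander. "$L^2$ estimates and existence theorems for the $\bar\partial$ operator". *Acta Mathematica*, vol. 113 (1965).

[10] J.-T. Hsieh and P. K. Kothari. "Algorithmic thresholds for refuting random polynomial systems". arXiv:2110.08677 (2021).

[11] P. Kothari, R. O'Donnell, and T. Schramm. "SOS lower bounds with hard constraints: think global, act local". arXiv:1809.01207 (2018).

[12] D. Kunisky. "Positivity-preserving extensions of sum-of-squares pseudomoments over the hypercube". arXiv:2009.07269 (2020).

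[13] J. B. Lasserre. "An explicit equivalent positive semidefinite program for nonlinear 0-1 programs". *SIAM Journal on Optimization*, vol. 12 (2002).

[14] M. Laurent. "Lower bound for the number of iterations in semidefinite hierarchies for the cut polytope". *Mathematics of Operations Research*, vol. 28 (2003).

[15] P. D. Lax and R. S. Phillips. *Scattering Theory*. Academic Press, 1967.

[16] C. M. Le, E. Levina, and R. Vershynin. "Concentration and regularization of random graphs". *Random Structures & Algorithms*, vol. 51 (2017).

[17] D. J. Newman and H. S. Shapiro. "Certain Hilbert spaces of entire functions". *Bulletin of the American Mathematical Society*, vol. 72 (1966).

[18] G. Pisier. "Grothendieck's theorem, past and present". *Bulletin of the American Mathematical Society*, vol. 49 (2012).

[19] A. Potechin. "Sum of squares lower bounds from symmetry and a good story". arXiv:1711.11469 (2017).

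[20] M. A. Rieffel. "Proper actions of groups on $C^*$-algebras". In: *Mappings of Operator Algebras*. Birkhäuser, 1990.

[21] G. Schoenebeck. "Linear level Lasserre lower bounds for certain $k$-CSPs". In: *Proceedings of FOCS*, 2008.

[22] P. Venkat. "Efficient algorithms for certifying lower bounds on the discrepancy of random matrices". arXiv:2211.07503 (2022).

[23] H. Zhou, A. Gupte, and E. A. Yıldırım. "Aggregated quadratic formulations and semidefinite relaxations of the stable set polytope". Preprint, July 2026.

# A An Exponential Sum Estimate

We use the following consequence of the logarithmic Sobolev inequality on the cube [2, Chapter 5]. Suppose that, at every point, the squared changes of a function $\Psi$ under single sign flips sum to at most $V$. Then $\Pr(\Psi<\mathbb E\Psi-s)\le e^{-s^2/V}$ for $s>0$.

***Proof of Lemma 5.3.*** We may assume $t\ne0$. Fix the variables in $S$. The remaining principal submatrix of $Q$ has squared Frobenius norm at least $\gamma n/2$. By averaging, its variables can be split into groups $u$ and $w$ so that the block $Q'$ between them satisfies $\|Q'\|_F^2\ge\gamma n/8$. Also $\|Q'\|\le1$.

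The phase $tf+h$ is the sum of $t\,u^\top Q'w$, a function of $u$, and a function of $w$. Let $w'$ be an independent copy of $w$, and put

$$X=Q'(w-w'),\qquad\Psi=\sum_i\sin^2(tX_i).$$

The Cauchy–Schwarz inequality in $u$ gives

$$|\mathbb E_{u,w}\,e^{\mathrm i(tf+h)}|^2\le\mathbb E_{w,w'}\prod_i|\cos(tX_i)|\le\mathbb E\,e^{-\Psi/2}.$$

If $r_i\le1$ is the norm of row $i$ of $Q'$, then $\mathbb EX_i^2=2r_i^2$ and $\mathbb EX_i^4\le12r_i^4$. Since $\sin^2s\ge s^2-s^4/3$ and $|t|\le1/2$, we obtain $\mathbb E\Psi\ge\gamma t^2n/8$.

Regard $\Psi$ as a smooth function of $(w,w')$. Its gradient has squared norm at most $2t^2n$, and each pure second derivative has modulus at most $2t^2$. A single flip therefore changes $\Psi$ by at most twice the modulus of the corresponding first derivative, plus $4t^2$. So we may take

$$V=16t^2n+64t^4n\le32t^2n .$$

The concentration inequality with $s=\gamma t^2n/16$ yields

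$$\mathbb E\,e^{-\Psi/2}\le e^{-\gamma t^2n/32}+e^{-\gamma^2t^2n/8192}.$$

Taking square roots and averaging over the variables in $S$ proves the lemma with $c_0=\gamma^2/16384$. $\square$
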